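# Sharp convergence rates of accelerated proximal algorithms with the gradient taken at the new point

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study FISTA when its subproblem evaluates the gradient at the unknown point instead of the extrapolated one. This is the functional printed in a paper of Sun, Barrio, Jiang and Cheng. Let $r$ be the proximal parameter, $L$ and $M$ the Lipschitz constants of the gradient and the Hessian, and $R$ the initial distance to a solution. We prove that the method can diverge exponentially however large $r/L$ is, even with exact subproblems. For $r\ge L$, the threshold between divergence and the rate $\mathcal O(rR^2/k^2)$ is $r\asymp(L^2MR)^{1/3}$. Without a bound on $M$, the best choice of $r$ gives exactly the order $LR^2/k^{3/2}$. Deterministic and stochastic errors are both treated, and they behave differently. We also show that the regularized proximal Newton method with FISTA extrapolation has the sharp threshold $r\asymp\min\{MR,(L^2MR)^{1/3}\}$.

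## 1 Introduction

Regularized inverse problems, such as sparse recovery and image restoration, lead to the model

$$\min_{x\in\mathbb R^N}\{F(x)=f(x)+g(x)\},\tag{1.1}$$

with $f$ and $g$ convex and $f$ smooth. FISTA [2] solves (1.1) at the rate $\mathcal O(1/k^2)$. At an extrapolated point $y$, it replaces the increment $f(z)-f(y)$ by the lower estimate $\langle z-y,\nabla f(y)\rangle$ and adds a proximal term. The catalyst algorithm [9] keeps the increment itself.

In their study of these two methods under noise, Sun, Barrio, Jiang and Cheng [14, (2.1) and (2.3)] write the subproblem with the *upper* estimate:

$$Q_r(z,y):=\langle z-y,\nabla f(z)\rangle+\frac r2\|z-y\|^2+g(z).\tag{1.2}$$

They state the rate $\mathcal O(1/k^2)$ for every $r>L$ when the errors decay fast enough. Their proof uses $\nabla f(z)$ in [14, (3.6)] and $\nabla f(y)$ in [14, (3.14)], and their experiments use $\nabla f(y)$. So the usual functional may well have been intended, and for that functional the rate is valid [13].

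However, (1.2) is a reasonable functional in its own right. The function $f(y)+Q_r(\cdot,y)$ majorizes $F$ for every $r>0$ and touches it at $y$. Minimizing it is an implicit Levenberg–Marquardt step. We therefore ask: *can this step be accelerated, and how large must $r$ be?* We have not found this question in the literature. Our answer has three parts.

–1– The rate $\mathcal O(rR^2/k^2)$ holds when $r\ge6\max\{L,(L^2MR)^{1/3}\}$. We prove this with errors in the subproblems, which enter through $R$.

–2– When $L\le r\le c(L^2MR)^{1/3}$, for a small absolute constant $c$, the objective can grow like $\exp(ckL^2/r^2)$. Together with the upper bounds, this determines the optimally tuned worst-case error for all $k,L,M,R$, up to absolute constants.

–3– For FISTA in the Newton metric $rI+\nabla^2f(y^k)$, we determine the threshold over the whole range $r>0$. Unlike the variable metric results in [3, 6, 8], ours assumes no monotonicity or summable variation of the metrics.

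Section 2 describes the algorithm and the earlier work. Section 3 proves the convergence rates, and Section 4 shows that they are sharp. Section 5 treats proximal Newton methods, and Section 6 concludes.

## 2 The algorithm and preliminaries

Let $D(u,x):=f(u)-f(x)-\langle\nabla f(x),u-x\rangle$. Then

$$Q_r(z,y)=F(z)+D(y,z)+\frac r2\|z-y\|^2-f(y).\tag{2.1}$$

Thus minimizing $Q_r(\cdot,y)$ is a right Bregman proximal step in the terminology of [1]. The subproblem need not be convex. If $f\in C^2$, a minimizer $x$ satisfies

$$0\in\nabla f(x)+\partial g(x)+\big(rI+\nabla^2f(x)\big)(x-y).\tag{2.2}$$

The closest results therefore concern FISTA with variable metrics $A_k$. In [8] the accelerated rate is proved when $A_{k+1}\preceq A_k$. Paper [6] relaxes this by scalar factors, and reports that quasi-Newton steps may gain nothing from extrapolation. In [3] the condition is $A_{k+1}\preceq(1+\eta_k)A_k$ with $\sum_k\eta_k<\infty$. For a Hessian metric, all of these are assumptions on the unknown trajectory.

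A second line of work obtains fast global rates for Newton steps by varying the regularization or changing the acceleration scheme [5, 10, 11]. Here we keep both $r$ and the FISTA extrapolation fixed.

### 2.1 The algorithm

Let $\mathcal P(L,M,R)$ be the class of problems (1.1), with a starting point $x^1\in\operatorname{dom}g$, such that:

- $g$ is proper, closed and convex;
- $f\in C^2$, $0\preceq\nabla^2f\preceq LI$, and $\nabla^2f$ is $M$-Lipschitz in the operator norm;
- $\|x^1-x^*\|\le R$ for some minimizer $x^*$ of $F$.

We allow $M=\infty$, in which case no Lipschitz condition is imposed on the Hessian.

**FISTA with the gradient at the new point**

**Step 0.** Set $x^0=x^1$, $t_0=0$ and $t_k=\frac12\big(1+\sqrt{1+4t_{k-1}^2}\big)$. Set $\beta_1=0$ and $\beta_k=(t_{k-1}-1)/t_k$ for $k\ge2$.

**Step $k\ge1$.**

$$y^k=x^k+\beta_k(x^k-x^{k-1}),\qquad x^{k+1}\approx\arg\min_zQ_r(z,y^k).\tag{2.3}$$

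We use the two error rules of [14]:

1. $\mathcal R_d$: $Q_r(x^{k+1},y^k)-\min Q_r(\cdot,y^k)\le\varepsilon_k$.
2. $\mathcal R_s$: the conditional expectation of this gap, given the past, is at most $\varepsilon_k$.

Note that $\beta_2=0$. Dropping the first iterate of (2.3) gives the indexing of [14].

### 2.2 Preliminaries

The recursion gives $t_k^2-t_k=t_{k-1}^2$ and $\frac12\le t_k-t_{k-1}\le1$. Hence, for $k\ge1$,

$$\frac{k+1}2\le t_k\le k,\qquad \max\{0,1-4/k\}\le\beta_k\le1.\tag{2.4}$$

We use the following standard inequality for convex functions with $L$-Lipschitz gradient [12, Theorem 2.1.5]:

$$\|\nabla f(z)-\nabla f(x)\|^2\le2L\,D(z,x).\tag{2.5}$$

Dividing $f$, $g$ and $\varepsilon_k$ by $r$ replaces $(r,L,M)$ by $(1,L/r,M/r)$ and leaves the iterates unchanged. **All lemmas are stated for $r=1$.**

Write $F^k:=F(x^k)-\min F$ and $w^k:=t_{k-1}x^k-(t_{k-1}-1)x^{k-1}-x^*$. Put

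$$\xi_k:=\big(2t_{k-1}^2F^k+\|w^k\|^2\big)^{1/2},\qquad \Delta(x,y,u):=2\big(F(x)-F(u)\big)+\|u-x\|^2-\|u-y\|^2.$$

Here $\xi_k^2$ is the energy of Beck and Teboulle [2]. We have $\xi_1\le R$, and $F^k\le2\xi_k^2/k^2$ for $k\ge2$. The next lemma is their usual calculation.

**Lemma 1.** *Let $u^k:=(1-1/t_k)x^k+x^*/t_k$. Then $t_k(y^k-u^k)=w^k$, $t_k(x^{k+1}-u^k)=w^{k+1}$, and*

$$\xi_{k+1}^2\le\xi_k^2+t_k^2\,\Delta(x^{k+1},y^k,u^k).$$

*This holds for any choice of $x^{k+1}\in\operatorname{dom}g$.*

*Proof.* The identities follow from the definitions. Convexity gives $t_k^2(F(u^k)-\min F)\le(t_k^2-t_k)F^k=t_{k-1}^2F^k$, which yields the inequality. □

## 3 Convergence rates

### 3.1 Deterministic noise

The standard analysis discards the convexity gap $D$. We use it to absorb the Hessian term in (2.2). Define

$$\Phi(s):=2L^2s^2\min\{1,8M^2s^2\},$$

where the minimum is read as $1$ if $M=\infty$.

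**Lemma 2.** *If $L\le1/4$, then for all $x,u$,*

$$2\|\nabla^2f(x)(u-x)\|^2-2D(u,x)\le\Phi(\|u-x\|).$$

*Proof.* Let $s=\|u-x\|$. The bound $2L^2s^2$ is immediate. For the other bound, take $\theta=4L\le1$ and $z=x+\theta(u-x)$. Convexity of $D(\cdot,x)$ gives $D(z,x)\le\theta D(u,x)$. By Taylor's formula and (2.5),

$$\|\nabla^2f(x)(u-x)\|\le\frac{\|\nabla f(z)-\nabla f(x)\|}\theta+\frac{\theta Ms^2}2\le\sqrt{D(u,x)/2}+2LMs^2.$$

The square of the right side is at most $D(u,x)+8L^2M^2s^4$. □

Since $Q_1$ may be nonconvex, an approximate minimizer need not be close to an exact one. We use instead a quadratic perturbation, as in the variational principle of [4].

**Lemma 3.** *Let $L\le1/4$, $\delta\ge0$ and $Q_1(x,y)\le\min Q_1(\cdot,y)+\delta^2/2$. Then, for all $u\in\operatorname{dom}g$,*

$$\Delta(x,y,u)\le4\delta\|u-x\|+5\delta^2+\Phi(\|u-x\|+\delta).$$

*Proof.* Let $\hat x$ minimize $Q_1(z,y)+\frac12\|z-x\|^2$, which is closed and coercive by (2.1). Put

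$$e=\hat x-x,\qquad d=\hat x-y,\qquad a=u-\hat x,\qquad H=\nabla^2f(\hat x).$$

Comparison with $z=x$ gives $\|e\|\le\delta$. The optimality condition is $-\nabla f(\hat x)-Hd-d-e\in\partial g(\hat x)$. Therefore

$$F(\hat x)-F(u)\le\langle d+Hd+e,a\rangle-D(u,\hat x).$$

We have $2\langle d,a\rangle=\|u-y\|^2-\|a\|^2-\|d\|^2$ and $2\langle Hd,a\rangle\le\frac12\|d\|^2+2\|Ha\|^2$. With Lemma 2, this gives

$$2\big(F(\hat x)-F(u)\big)+\|a\|^2-2\langle e,a\rangle\le\|u-y\|^2-\tfrac12\|d\|^2+\Phi(\|a\|).\tag{3.1}$$

The function $\psi(z)=D(y,z)+\frac12\|z-y\|^2$ has gradient $(I+\nabla^2f(z))(z-y)$. Hence

$$\psi(\hat x)-\psi(x)=\int_0^1\big\langle(I+\nabla^2f(\hat x-\tau e))(d-\tau e),e\big\rangle\,d\tau\le\tfrac54\delta\|d\|.$$

By (2.1) and the assumption on $x$,

$$2\big(F(x)-F(\hat x)\big)\le\delta^2+\tfrac52\delta\|d\|\le\tfrac12\|d\|^2+5\delta^2.\tag{3.2}$$

Finally, $a=(u-x)-e$. So $\|a\|\le\|u-x\|+\delta$ and $\|a\|^2-2\langle e,a\rangle\ge\|u-x\|^2-4\delta\|u-x\|$. Adding (3.1) and (3.2) proves the lemma. □

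The errors enter the rate through the same weighted sum as in [13]:

$$R_k:=R+6\sum_{1\le i<k}t_i\sqrt{2\varepsilon_i/r}.$$

**Theorem 1.** *Let $r\ge4L$ and apply (2.3) with rule $\mathcal R_d$ to a problem in $\mathcal P(L,M,R)$. For every $k\ge2$,*

$$F(x^k)-\min F\le\frac{2rR_k^2}{k^2}\exp\Big(\frac{5kL^2}{r^2}\Big).\tag{3.3}$$

*If in addition $r^3\ge160L^2MR_k$, then*

$$F(x^k)-\min F\le\frac{4rR_k^2}{k^2}.\tag{3.4}$$

*Proof.* Normalize to $r=1$. Set $b_j=t_j\sqrt{2\varepsilon_j}$, $X_j=\xi_{j+1}+b_j$, and

$$\kappa_j=2L^2\min\{1,8M^2X_j^2/t_j^2\}\le\tfrac18,\qquad\Sigma_j=\kappa_1+\dots+\kappa_j.$$

Lemmas 1 and 3 give $\xi_{j+1}^2\le\xi_j^2+4b_j\xi_{j+1}+5b_j^2+\kappa_jX_j^2$. Equivalently,

$$(1-\kappa_j)X_j^2\le\xi_j^2+6b_jX_j.$$

It follows that $X_j\le(\xi_j+6b_j)/(1-\kappa_j)\le e^{8\kappa_j/7}(\xi_j+6b_j)$. Iterating, we obtain

$$X_j\le R_{j+1}e^{8\Sigma_j/7},\qquad F^k\le\frac{2R_k^2}{k^2}e^{16\Sigma_{k-1}/7}.\tag{3.5}$$

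Since $\Sigma_{k-1}\le2kL^2$, this proves (3.3).

Now assume $160L^2MR_k\le1$. We show by induction that $\Sigma_j\le1/4$ for $j<k$. If $\Sigma_{j-1}\le1/4$, then $\Sigma_j\le3/8$, so (3.5) gives $X_i\le1.6R_k$ for all $i\le j$. By (2.4),

$$\Sigma_j\le2L^2\sum_{i\ge1}\min\Big\{1,\Big(\frac{10MR_k}i\Big)^2\Big\}\le40L^2MR_k\le\frac14.\tag{3.6}$$

Here we used $\int_0^\infty\min\{1,A^2/s^2\}\,ds=2A$. As $e^{4/7}<2$, (3.4) follows from (3.5). □

If $\varepsilon_k=\mathcal O(k^{-\alpha})$ with $\alpha>4$, then $R_\infty:=\lim_kR_k$ is finite and nonincreasing in $r$. Thus, when the Hessian is Lipschitz, the rate $\mathcal O(1/k^2)$ holds for every sufficiently large $r$.

### 3.2 Stochastic noise

**Theorem 2.** *Apply (2.3) with rule $\mathcal R_s$ to a problem in $\mathcal P(L,M,R)$. Let $0<\eta<1$, $R_\infty<\infty$, $r\ge4L$ and $r^3\ge160L^2MR_\infty/\sqrt\eta$. Then, with probability at least $1-\eta$,*

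$$F(x^k)-\min F\le\frac{4rR_\infty^2}{\eta k^2}\qquad\text{for all }k\ge2.$$

*Proof.* Define $\tilde R$ in the same way as $R_\infty$, with the realized gaps in place of the $\varepsilon_i$. Minkowski's inequality gives $\mathbb E\tilde R^2\le R_\infty^2$. By Markov's inequality, $\tilde R\le R_\infty/\sqrt\eta$ with probability at least $1-\eta$. On this event, apply Theorem 1 to each sample path. □

Corollary 2 below shows that no bound of this kind holds in expectation.

## 4 Sharpness of the rates

We prescribe a planar orbit and then fit a convex function to it, a strategy used for heavy-ball cycles in [7]. Our orbit is an expanding spiral. Narrow ridges in $f$ change the Hessian at the iterates, without changing the gradient there, and rotate each step slightly.

The spiral can grow only after about $r^2/L^2$ iterations, when $\beta_k$ is close enough to $1$. To reach the sharp threshold, we build up velocity in auxiliary coordinates during this period. The function $g$ then transfers it to the plane by two impulses.

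In this section $\omega>0$ is sufficiently small, and the constants in $\mathcal O(\cdot)$ are absolute. We identify $\mathbb R^2$ with $\mathbb C$. For any sequence with $a^0=a^1$, write

$$\mathsf da^k:=a^{k+1}-a^k-\beta_k(a^k-a^{k-1}),$$

so that $\mathsf dx^k=x^{k+1}-y^k$. Set

$$\lambda=\frac{\omega^2}{3-\omega^2},\quad m=1+\lambda,\quad J=\Big\lceil\frac4{\omega^2}\Big\rceil,\quad n=\Big\lfloor\frac1{2\omega}\Big\rfloor,\quad K=J+n,\quad\zeta=e^{\mathrm i\omega+(1-\mathrm i)\omega^2}.$$

Then $3\lambda=m\omega^2$ and $K\le5/\omega^2$. Also $1-\beta_k\le\omega^2$ for $k\ge J$. Define $p^k\in\mathbb C$ by

$$p^k=0\ \ (k\le J),\qquad p^{J+1}=1,\qquad\mathsf dp^k+\omega^2p^{k+1}=0\ \ (J<k<K),\qquad p^{K+j}=p^K\zeta^j\ \ (j\ge1).$$

Let $\rho=p^K$ and

$$\gamma^k:=-m(\mathsf dp^k+\omega^2p^{k+1}).\tag{4.1}$$

Note that $\gamma^k=0$ for $k<K$, $k\ne J$.

**Lemma 4.** *The orbit has the following properties.*

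*(a) The points $p^1,\dots,p^K$ lie in $[0,\rho]$ and have increments in $[0,1]$, and $\frac1{3\omega}\le\rho\le\frac1{2\omega}$. Moreover, $|\gamma^J|$, $|\gamma^K|$ and $\max_{k\le2K}|p^{k+1}-p^k|$ are $\mathcal O(1)$.*

*(b) For $k>K$, we have $|\mathsf dp^k|=\mathcal O(\omega^2|p^{k+1}|)$ and $\gamma^k=S_k\,\mathsf dp^k$, where $S_k\succeq0$ is a real $2\times2$ matrix of rank one and norm at most $11\omega$.*

*(c) For $k>K$, the point $p^k$ is at distance at least $\omega|p^k|/2$ from $[0,\rho+1]$ and from every $p^i$ with $i<k$.*

*Proof.* (a) We have $p^{J+1}-p^J=1$. Let $J<k<K$, and suppose the increments from $p^J$ to $p^k$ lie in $[3/4,1]$. The recurrence gives $0<p^{k+1}\le n$. So the next increment is smaller than the previous one by an amount in $[0,(n+1)\omega^2]$. The total decrease is at most $(n^2-1)\omega^2\le1/4$, which closes the induction.

Thus $3n/4\le\rho\le n$. For $K\le k\le2K$ the increments have modulus at most $\rho|\zeta-1|e^{K\omega^2}=\mathcal O(1)$. The bounds on $\gamma^J$ and $\gamma^K$ follow.

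(b) Write $1-\beta_k=\theta_k\omega^2$ with $\theta_k\in[0,1]$. Since $1-\zeta^{-1}=\mathrm i\omega+(\frac32-\mathrm i)\omega^2+\mathcal O(\omega^3)$,

$$\mathsf dp^k=p^{k+1}(1-\zeta^{-1})(1-\beta_k\zeta^{-1})=-\omega^2p^{k+1}\Big[1-\big(2+(3+\theta_k)\mathrm i\big)\omega+\mathcal O(\omega^2)\Big].$$

Hence $\gamma^k=\sigma_k\,\mathsf dp^k$ with $\sigma_k=(2+(3+\theta_k)\mathrm i)\omega+\mathcal O(\omega^2)$. In particular $\operatorname{Re}\sigma_k>0$. Take $S_k=\gamma^k(\gamma^k)^\top/\langle\gamma^k,\mathsf dp^k\rangle$. Its norm is $|\sigma_k|^2/\operatorname{Re}\sigma_k\le10\omega+\mathcal O(\omega^2)$.

(c) Each point in question equals $\tau\zeta^{-j}p^k$ for some $j\ge1$ and $0\le\tau\le1+3\omega$. If $j\ge4/\omega$, then $|\tau\zeta^{-j}|\le e^{-\omega}\le1-\omega/2$. Otherwise the angle $j\omega(1-\omega)$ lies in $[\omega(1-\omega),4]$. The ray through $\zeta^{-j}$ is then at distance at least $\sin(\omega(1-\omega))\ge\omega/2$ from $1$. □

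Put $S_k=0$ for $k\le K$. We next construct the smooth part.

**Lemma 5.** *There is $\varphi\in C^\infty(\mathbb R^2)$ with $\varphi(0)=0$, $\varphi(p)\ge\frac\lambda2|p|^2$, $0\preceq\nabla^2\varphi\preceq\mathcal O(\omega)I$ and an $\mathcal O(1)$-Lipschitz Hessian, such that for all $k\ge1$ and all $p$,*

$$\nabla\varphi(p^{k+1})=\lambda p^{k+1},\qquad\nabla^2\varphi(p^{k+1})=\lambda I+S_k,\tag{4.2}$$

$$|\mathsf dp^k|\,\big\|\nabla^2\varphi(p)-\nabla^2\varphi(p^{k+1})\big\|\le\tfrac12|p-p^{k+1}|.\tag{4.3}$$

*Proof.* For $k>K$ let $\ell_k=\omega|p^{k+1}|/8\ge1/24$. By Lemma 4(c), the discs with centers $p^{k+1}$ and radii $\ell_k$ are disjoint. They tend to infinity and stay at distance at least $1/8$ from $p^1,\dots,p^{K+1}$.

Fix a smooth $\chi:\mathbb R^2\to[0,1]$, supported in the unit disc and equal to $1$ near $0$. Let $\Psi(\tau)=\sqrt{1+\tau^2}-1$. Write $S_k=\|S_k\|e_ke_k^\top$ and $h_k=c_0\omega\ell_k$, with $c_0\in(0,1)$ to be chosen. Define

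$$b_k(p)=\|S_k\|h_k^2\,\Psi\Big(\frac{\langle e_k,p\rangle}{h_k}\Big)\chi\Big(\frac p{\ell_k}\Big),\qquad\varphi(p)=\frac\lambda2|p|^2+\sum_{k>K}b_k(p-p^{k+1}).$$

Then $b_k\ge0$, $\nabla b_k(0)=0$ and $\nabla^2b_k(0)=S_k$, which gives (4.2).

We have $0\le\Psi(\tau)\le|\tau|$ and $\Psi''\ge0$, and the first three derivatives of $\Psi$ are bounded. The product rule therefore gives

$$\nabla^2b_k=\Psi''\chi\,S_k+\mathcal O(\omega h_k/\ell_k),\qquad\|\nabla^3b_k\|=\mathcal O(\omega/h_k).$$

The remainder in the first formula is $\mathcal O(c_0\omega^2)$. Fix an absolute $c_0$ for which its norm is at most $\omega^2/3\le\lambda$. Then $0\preceq\nabla^2\varphi\preceq\mathcal O(\omega)I$, and $\|\nabla^3b_k\|=\mathcal O(1/\ell_k)=\mathcal O(1)$.

It remains to prove (4.3). For $k>K$, the difference of Hessians is $\mathcal O(|p-p^{k+1}|/\ell_k)$. Inside the $k$-th disc this follows from the third derivative bound, and outside it from the Hessian bound. Also $|\mathsf dp^k|=\mathcal O(\omega\ell_k)$.

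For $k\le K$, the Hessian is constant within distance $1/8$ of $p^{k+1}$. So the difference is $\mathcal O(\omega|p-p^{k+1}|)$, while $|\mathsf dp^k|=\mathcal O(1)$. In both cases the left side of (4.3) is $\mathcal O(\omega)|p-p^{k+1}|$. □

The nonsmooth part supplies the two impulses $\gamma^J$ and $\gamma^K$.

**Lemma 6.** *Let $T\in\{J,K\}$. There are a closed convex function $G:\mathbb R^2\times\mathbb R\times\mathbb R\to[0,\infty]$, real sequences $(q^k)$, $(s^k)$ and a number $q^*$ such that $G(0,q^*,0)=0$, $|q^1-q^*|+|s^1|=\mathcal O(\omega^{-2})$, and for all $k\ge1$,*

$$\big(\lambda p^{k+1}+\mathbf 1_{k=T}\,\gamma^T,\ -\mathsf dq^k,\ -\mathsf ds^k\big)\in\partial G(p^{k+1},q^{k+1},s^{k+1}).\tag{4.4}$$

*Proof.* By Lemma 4(a), some absolute constant $v$ bounds $|\gamma^T|$ and all $|p^{k+1}-p^k|$ with $k\le2T$. Note that $T\ge\max\{8,1/\lambda\}$.

*The sequences.* Let $\nu_1=0$ and $\nu_{k+1}=\beta_k\nu_k+a$, where $a>0$ is chosen so that $\nu_{T+1}=80v$. Induction with (2.4) gives $a(k-1)/5\le\nu_k\le a(k-1)$. Hence $80v/T\le a\le400v/T$. Put

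$$s^k=40v+\sum_{i=k+1}^T\nu_i\quad(k\le T),\qquad s^k=0\quad(k>T).$$

Then $s^1=\mathcal O(T)$. Moreover, $-\mathsf ds^k$ equals $a$ for $k<T$, equals $a-40v$ for $k=T$, and is nonpositive for $k>T$.

Put $q^k=0$ for $k\le T$ and $q^{T+1}=16v$, and continue by $\mathsf dq^k=0$ for $k>T$.

*The function.* With $P=p^{T+1}$, define

$$\Gamma(q,s)=16v(q-16v)+40vs,\qquad\Lambda(p,q,s)=\tfrac\lambda2|P|^2+\langle\lambda P+\gamma^T,p-P\rangle-\Gamma(q,s).$$

Set $G=+\infty$ for $s<0$, and

$$G(p,q,s)=as+\max\big\{\tfrac\lambda2|p|^2,\ \Lambda(p,q,s)\big\}\qquad(s\ge0).$$

At the point with index $T+1$ the two entries of the maximum agree, and the gradient of $as+\Lambda$ gives (4.4) for $k=T$. If the quadratic entry attains the maximum at all other indices, then (4.4) holds for every $k$. For $k>T$ this uses the normal cone of $\{s\ge0\}$.

*The quadratic entry attains the maximum.* Let $k\ne T+1$ and $\mu_k=\min\{|k-T-1|,T/2\}\ge1$. At the point with index $k$,

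$$\Lambda-\tfrac\lambda2|p^k|^2=\Big[\langle\gamma^T,p^k-P\rangle-\tfrac\lambda2|p^k-P|^2\Big]-\Gamma(q^k,s^k).$$

The bracket is always at most $v^2/(2\lambda)\le v^2T/2$. For $k\le2T$ it is also at most $v^2|k-T-1|$. So it suffices to show that $\Gamma(q^k,s^k)\ge v^2\mu_k$.

Suppose $k\le T$. Since $\nu_i\ge8v$ for $i\ge T/2+1$, we have $s^k\ge8v\mu_k$. Therefore $\Gamma\ge320v^2\mu_k-256v^2\ge v^2\mu_k$.

Suppose $k\ge T+2$. The sequence $(q^i)$ is nondecreasing, and for $T<i\le2T$,

$$q^{i+1}-q^i\ge16v(1-4/T)^T\ge v/16.$$

Hence $\Gamma=16v(q^k-16v)\ge v^2\mu_k$.

Finally, take $q^*=16v+vT$. Then $\Lambda(0,q^*,0)\le v^2T/2-16v^2T<0$, so $G(0,q^*,0)=0$. □

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $r\ge L$ and $r^3\le cL^2MR$. Then some problem in $\mathcal P(L,M,R)$, with $N=6$ and $f\in C^\infty$, has a unique exact run of (2.3), and this run satisfies*

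$$F(x^k)-\min F\ge c\,\frac{L^4R^2}{r^3}\exp\Big(\frac{ckL^2}{r^2}\Big)\qquad\text{for all }k\ge\frac{r^2}{cL^2}.\tag{4.5}$$

*Proof.* We first take $r=1$. Apply Lemma 6 with $T=J$ and with $T=K$, and label the results by $1$ and $2$. For $x=(p,q_1,s_1,q_2,s_2)$, let

$$f(x)=\varphi(p),\qquad g(x)=G_1(p,q_1,s_1)+G_2(p,q_2,s_2),\qquad x^k=(p^k,q_1^k,s_1^k,q_2^k,s_2^k).$$

Insert (4.2) and the subgradients (4.4) in the right side of (2.2), with $x=x^{k+1}$ and $y=y^k$. The last four components vanish. By (4.1) and Lemma 4(b), the planar component is

$$3\lambda p^{k+1}+m\,\mathsf dp^k+S_k\,\mathsf dp^k+\mathbf 1_{k\in\{J,K\}}\gamma^k=m(\mathsf dp^k+\omega^2p^{k+1})+\gamma^k=0.$$

Thus (2.2) holds. For any $z$, the subgradient inequality for $g$ now gives

$$\begin{aligned}Q_1(x+z,y)-Q_1(x,y)\ge{}&\tfrac12\|z\|^2+\langle z,\nabla f(x+z)-\nabla f(x)\rangle\\&+\big\langle x-y,\nabla f(x+z)-\nabla f(x)-\nabla^2f(x)z\big\rangle.\end{aligned}$$

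The second term is nonnegative. The third is at least $-\frac14\|z\|^2$, by integrating (4.3). So $x^{k+1}$ is the unique global minimizer of $Q_1(\cdot,y^k)$.

We have $\min F=0$, attained at $x^*=(0,q_1^*,0,q_2^*,0)$. The problem belongs to $\mathcal P(C\omega,C,C\omega^{-2})$ for an absolute constant $C$. For $k\ge5/\omega^2$,

$$F(x^k)\ge\tfrac\lambda2\rho^2e^{2\omega^2(k-K)}\ge\tfrac1{54}e^{2\omega^2k-10}.\tag{4.6}$$

For general parameters, take $\omega=\omega_0L/r$, where $\omega_0\le1/C$ is a small absolute constant. Let $b=R\omega^2/C$, and replace $f,g$ by $rb^2f(\cdot/b)$, $rb^2g(\cdot/b)$. The exact iterates for the parameter $r$ are $bx^k$. The new Hessian is bounded by $rC\omega\le L$, and the initial distance is at most $R$. The Hessian has Lipschitz constant at most

$$\frac{rC}b=\frac{C^2r^3}{\omega_0^2L^2R}\le M,$$

provided $c\le(\omega_0/C)^2$. Multiplying (4.6) by $rb^2$ and decreasing $c$ gives (4.5). □

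In particular, no condition involving only $r$ and $L$ guarantees convergence for the functional (1.2). The exponent $kL^2/r^2$ in (3.3) has the correct order.

**Corollary 1.** *Let $W_k(r)$ be the supremum of $F(x^k)-\min F$ over exact runs of (2.3) on $\mathcal P(L,M,R)$, in any fixed dimension $N\ge6$. For $k\ge2$, up to absolute constants,*

$$\inf_{r\ge L}W_k(r)\asymp\frac{r_kR^2}{k^2},\qquad r_k:=\max\Big\{L,\ \min\big\{L\sqrt k,\ (L^2MR)^{1/3}\big\}\Big\}.$$

*For $M=\infty$ this order is $LR^2/k^{3/2}$.*

*Proof.* For the upper bound take $r=6r_k$. Use (3.3) if $r_k\ge L\sqrt k$, and (3.4) otherwise.

For the lower bound, first take $f=0$, $g(x)=rR\|x\|/k^2$ and $\|x^1\|=R$. Then $\|\mathsf dx^i\|\le R/k^2$, so $\|x^k-x^1\|\le R/2$. Hence $W_k(r)\ge rR^2/(2k^2)$, which settles the case $r\ge cr_k$. Here $c<1$ is the constant of Theorem 3.

If $L\le r<cr_k$, then $r_k\le L\sqrt k$ and $r_k^3\le L^2MR$. So Theorem 3 applies at iteration $k$, and

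$$W_k(r)\ge cL^4R^2/r^3\ge cLR^2k^{-3/2}\ge c\,r_kR^2/k^2.\qquad\square$$

**Corollary 2.** *Let $L,M,\varepsilon_1>0$, $r\ge L$ and $\varepsilon_k=0$ for $k\ge2$. There are a problem with constants $L,M$ and a run of (2.3) that starts at a minimizer and obeys $\mathcal R_s$, for which $\mathbb E\,F(x^k)$ grows at least exponentially.*

*Proof.* Choose $R$ so large that Theorem 3 applies, and let $(\bar x^k)$ be its divergent run. Start instead from $x^1=x^*$, which minimizes $Q_r(\cdot,x^*)$ by (2.1). Return $x^2=\bar x^2$ with probability $\eta>0$, and $x^2=x^*$ otherwise. For small $\eta$ this obeys $\mathcal R_s$. Since $\beta_2=0$, on the first event the exact steps give $x^k=\bar x^k$ for all $k\ge2$. □

By contrast, for $r\ge4L$, $M<\infty$ and small $\varepsilon_1$, the same start and tolerances under $\mathcal R_d$ give the rate $\mathcal O(1/k^2)$, by Theorem 1.

## 5 Connection with proximal Newton methods

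Keep the extrapolation in (2.3), and replace the subproblem by

$$x^{k+1}=\arg\min_z\Big\{\langle\nabla f(y^k),z-y^k\rangle+\tfrac12\big\langle(rI+B_k)(z-y^k),z-y^k\big\rangle+g(z)\Big\}.\tag{5.1}$$

For $B_k=\nabla^2f(y^k)$ this is the regularized proximal Newton step. The sufficiency of $r\gtrsim MR$ below is a routine consequence of the Taylor estimate used in [5, 10, 11]. The new statements are the smaller threshold when $MR>L$ and the sharpness in both regimes.

**Theorem 4.** *Let $B_k=\nabla^2f(y^k)$ and $r_*=\min\{MR,(L^2MR)^{1/3}\}$.*

*(a) If $r\ge6r_*$, then $F(x^k)-\min F\le4rR^2/k^2$ for all $k\ge2$ and all problems in $\mathcal P(L,M,R)$.*

*(b) If $0<r\le cr_*$, where $c>0$ is an absolute constant, then $F(x^k)$ grows at least exponentially on some problem in $\mathcal P(L,M,R)$.*

*Proof.* (a) Normalize to $r=1$. Write $x,y,u,B$ for $x^{k+1},y^k,u^k,B_k$, and put $d=x-y$.

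*Case –1– ($MR>L$).* Here $L\le1/6$ and $L^2MR\le1/216$. The optimality condition of (5.1) gives

$$F(x)-F(u)\le D(x,y)-D(u,y)+\langle d+Bd,u-x\rangle.$$

For any $B\succeq0$ and $L\le1/2$, it follows that

$$\begin{aligned}\Delta(x,y,u)&\le-(1-L)\|d\|^2+2\|d\|\,\|B(u-y)\|-2D(u,y)\\&\le2\|B(u-y)\|^2-2D(u,y).\end{aligned}\tag{5.2}$$

Lemmas 1 and 2 now give $\xi_{k+1}^2\le(1+\kappa_k)\xi_k^2$, with $\kappa_k=2L^2\min\{1,8M^2\xi_k^2/t_k^2\}$. If $\xi_i^2\le2R^2$ for $i\le k$, the computation (3.6) gives $\sum_{i\le k}\kappa_i\le1/4$. Hence $\xi_{k+1}^2\le e^{1/4}R^2\le2R^2$, and the claim follows by induction.

*Case –2– ($MR\le L$).* Here $MR\le1/6$. Assume $\xi_k\le R$, and let $\bar x$ minimize $F+\frac12\|\cdot-y\|^2$. Then $\Delta(\bar x,y,u)\le-\|\bar x-y\|^2$. Lemma 1, applied with $\bar x$ in place of $x^{k+1}$, gives $\|u-\bar x\|\le R$ and $\|\bar x-y\|\le R$.

By Taylor's formula, the $1$-strongly convex objective in (5.1) has a subgradient at $\bar x$ of norm at most $\frac M2\|\bar x-y\|^2$. Thus $\|x-\bar x\|\le MR^2/2$, and $\|u-x\|\le2R$.

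Taylor's formula also gives $e-d\in\partial F(x)$ for some $e$ with $\|e\|\le\frac M2\|d\|^2$. Therefore

$$\Delta(x,y,u)\le-\|d\|^2\big(1-M\|u-x\|\big)\le0.$$

So $\xi_{k+1}\le R$, which closes the induction.

(b) If $r<L$, replace $L$ by $r$, which shrinks the class. We may then assume $r\ge L$ and $r^3\le cL^2MR$.

Repeat the construction of Section 4 with $m=1$ and $\lambda=\omega^2/3$. Lemmas 4 and 6 are unchanged. In the definition of $\varphi$, center $b_k$ at $p^{k+1}-\mathsf dp^k$, the planar component of $y^k$. Each center moves by $\mathcal O(\omega\ell_k)$. By Lemma 4(c), the discs remain disjoint and miss $[0,\rho+1]$, which contains the planar components of $y^1,\dots,y^K$. The bounds on $\varphi$ and its derivatives are unchanged.

The planar optimality condition of (5.1) reads

$$\lambda(p^{k+1}-\mathsf dp^k)+\big((1+\lambda)I+S_k\big)\mathsf dp^k+2\lambda p^{k+1}+\mathbf 1_{k\in\{J,K\}}\gamma^k=0,$$

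and it holds by (4.1). The other components vanish by (4.4). The subproblem is strongly convex, so $(x^k)$ is the run of (5.1). Rescaling as in Theorem 3 gives (4.5). □

At the price of a logarithm, the Hessian can be replaced by arbitrary lower approximations. Examples are low-rank truncations and partial sums of component Hessians, chosen afresh at each iteration.

**Theorem 5.** *Apply (5.1) to a problem in $\mathcal P(L,M,R)$, with any matrices $0\preceq B_i\preceq\nabla^2f(y^i)$. If $k\ge2$, $r\ge2L$ and $r^3\ge6L^2MR\ln k$, then $F(x^k)-\min F\le4rR^2/k^2$.*

*Proof.* Let $r=1$. At step $i$, use the notation above and put $a=u-y$, $H=\nabla^2f(y)$ and $\theta=2L\le1$. Convexity and Taylor's formula give

$$\theta D(u,y)\ge D(y+\theta a,y)\ge\tfrac12\theta^2\langle Ha,a\rangle-\tfrac16M\theta^3\|a\|^3.$$

Hence $\|Ba\|^2\le L\langle Ha,a\rangle\le D(u,y)+\frac23L^2M\|a\|^3$. By (5.2) and Lemma 1,

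$$\xi_{i+1}^2\le\xi_i^2\Big(1+\frac{4L^2M\xi_i}{3t_i}\Big).$$

We have $\sum_{i<k}1/t_i\le2\ln k$. If $\xi_i^2\le2R^2$ for all $i\le j$, where $j<k$, then

$$\xi_{j+1}^2\le R^2\exp\Big(\tfrac{8\sqrt2}3L^2MR\ln k\Big)\le2R^2.$$

The result follows by induction. □

## 6 Conclusion

When the gradient in the FISTA subproblem is moved to the new point, the Lipschitz constant of the gradient no longer determines a safe parameter. For $r\ge L$, acceleration and exponential divergence are separated at $r\asymp(L^2MR)^{1/3}$. The same mechanism gives the sharp regularization threshold for extrapolated proximal Newton steps.

All thresholds here are determined up to absolute constants, which we have not optimized. The divergent example uses a nonsmooth $g$. We do not know whether the thresholds are smaller when $g=0$, or whether the logarithm in Theorem 5 is necessary.
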